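\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sbar}{\overline{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}{\mathbf{j}}
\newcommand{\Df}{\mathsf{D}}
\newcommand{\tu}{\tilde{u}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Diff}{Diff}

\title{Geometric Scattering Networks on Compact Riemannian Manifolds\\ Measure Elastic Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

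\begin{abstract}
The geometric wavelet scattering transform is a model for convolutional networks on manifolds. Known stability guarantees measure a deformation at its worst point, and so they say little about an articulated shape that is stretched substantially near its joints and nowhere else. We identify the notion of size to which such networks actually respond. Consider networks built from heat diffusion, pointwise nonlinearities and global pooling, a class that contains every non-windowed scattering coefficient. Under a bi-Lipschitz diffeomorphism, the largest change in output over unit $\Lb^q$ inputs is comparable to the $\Lb^{q'}$ norm of the strain. For $q=2$ this is the square root of the elastic energy. The whole scattering transform of depth $L$, with infinitely many wavelets in each layer, obeys the same estimate up to a logarithmic factor, whose sharp exponent is $L/2$. This upper bound requires no bandlimit, no pointwise bound on the deformation, and no assumption on the geometry of the deformed manifold. It extends to manifolds of different topology, where a surgery is paid for by its capacity and volume.
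\end{abstract}

\section{Introduction}

The scattering transform of \citet{mallat} is a convolutional network with predesigned wavelet filters. Its central property is Lipschitz stability to diffeomorphisms of $\R^d$ that are close to translations. Later work has lowered the regularity required of the diffeomorphism \citep{nicola} and has treated other filter banks \citep{getter}. In these estimates, the size of a deformation involves the supremum of its derivative.

Geometric deep learning \citep{bronstein} asks for similar guarantees on curved domains. \citet{pgwh} defined a scattering transform on compact Riemannian manifolds and proved two kinds of stability. The first applies to bandlimited signals and measures a diffeomorphism by its uniform distance to the isometry group. The second applies to finitely many wavelets on a two-point homogeneous manifold, and uses the largest distortion $A(\zeta)$ of distances and volumes. They left open how to compare the transforms of two diffeomorphic manifolds, and they asked which notions of diffeomorphism size govern the stability of geometric networks. Since then, \citet{wang} have studied manifold filters under uniformly small deformations, \citet{chew} have given bounds in terms of distances between diffusion operators, \citet{chua} have treated other pooling norms for bandlimited signals, and \citet{huang} have considered parallel transport convolutions. In harmonic analysis, \citet[Section 7]{akm} had already shown that holomorphic functional calculi and square functions on a compact manifold are Lipschitz with respect to $\Lb^\infty$ changes of the metric.

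A supremum is poorly suited to shape analysis. When a human body changes pose, as in the FAUST data set \citep{bogo}, a natural model is a map that is isometric on most of the surface and has distortion of order one near the joints. Every uniform measure of distortion is then of order one, however small the joints are. Scans also contain topological errors, for instance where a hand touches the torso, and then no diffeomorphism exists at all. Geometry processing therefore works with integrated distortions, such as the as-rigid-as-possible energy of \citet{sorkine}.

In this paper we show that geometric networks measure exactly such an integrated distortion. Let $\eps_\zeta(x)$ be the strain of a diffeomorphism $\zeta:\Mc\to\Mc'$ at $x$, and let $\Ec(\zeta)=\int\eps_\zeta^2$ be its elastic energy. These are defined in Section \ref{sec: setup}. In Section \ref{sec: diffeo} we prove that the sensitivity of finite width networks on $\Lb^q$ signals is comparable to $\|\eps_\zeta\|_{q'}$. For the non-windowed scattering transform $\Sbar^L$ of depth $L$, built from heat wavelets at all scales, we prove
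\begin{equation}\label{eqn: intro}
c\,\Ec(\zeta)^{1/2}\ \le\ \sup_{\|V_\zeta f\|_2=1}\big\|\Sbar^Lf-(\Sbar^L)'V_\zeta f\big\|_2\ \le\ C(\Mc)^L\,\omega(\zeta)^{L/2}\,\Ec(\zeta)^{1/2}.
\end{equation}
Here $\omega(\zeta)$ is a logarithmic measure of the concentration of the strain, and its exponent cannot be lowered. The upper bound holds for every diffeomorphism onto every manifold. The constant in the lower bound depends on the dimension and on a bi-Lipschitz bound for $\zeta$. At finite depth, this answers both questions of \citet{pgwh}. In Section \ref{sec: topology} we extend the upper bound to partial correspondences between manifolds that need not be homeomorphic.

The proofs treat the two manifolds asymmetrically. On $\Mc'$, the proof of the upper bound in \eqref{eqn: intro} uses only $\Lb^2$ inequalities with absolute constants. The error made in one layer is then a product of the strain with an $\Lb^2$ function, so it is small in $\Lb^r$ for $r$ near one. We carry this error through the later layers on $\Mc$, and the final integration needs no more than an $\Lb^1$ bound.

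Several ingredients have precedents. For a single elliptic operator, perturbations of the coefficients in $\Lb^p$ have been controlled through higher integrability of gradients \citep{barbatis,bonito}, and our treatment of $q>2$ follows the two-step estimate for small inclusions in \citet{capdeboscq}. The effect of small handles on spectra and resolvents was studied by \citet{chavel} and \citet{anne}. Those results concern one operator at a fixed scale, whereas we need estimates that are uniform, and indeed square summable, over all scales. For this we use the maximal theorem of \citet{stein} and a paraproduct decomposition in the manner of \citet{coifman}. All proofs are in the appendices.

\subsection{Notation}

Throughout, $\Mc$ and $\Mc'$ are smooth, compact, connected Riemannian manifolds without boundary, both of dimension $d$. Signals are real valued. We write $P_t=e^{t\Delta}$ for the heat semigroup of $\Mc$, $k_t(x,y)$ for its kernel, and $\Pi$ for the projection onto constants. A prime marks the corresponding object on $\Mc'$, except that $q'$ is the exponent conjugate to $q$. The norm $\|\cdot\|_q$ is taken on whichever manifold carries the function. For a countable family of functions, we set $\|(h_i)\|_{2,r}=(\sum_i\|h_i\|_r^2)^{1/2}$. Diffeomorphisms are smooth, and $V_\zeta f=f\circ\zeta^{-1}$. Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $\Mc$. They never depend on $\Mc'$.

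\section{Geometric networks and the strain of a diffeomorphism}\label{sec: setup}

Section \ref{sec: scat} recalls the scattering transform, and Section \ref{sec: networks} places its coefficients in a larger class of networks. Section \ref{sec: strain} defines the quantities that we use to measure deformations.

\subsection{The geometric wavelet scattering transform}\label{sec: scat}

We use the construction of \citet{pgwh} with their principal example of a spectral function, $G(\lambda)=e^{-\lambda}$. The low-pass and wavelet operators are
\[
A_J=P_{2^J},\qquad \Psi_j=\psi(-2^j\Delta),\qquad \psi(s)=(e^{-s}-e^{-2s})^{1/2},
\]
and $\sum_{j\in\Z}\|\Psi_jf\|_2^2\le\|f\|_2^2$. The binomial series gives $(1-x)^{1/2}=\sum_{n\ge1}c_n(1-x^n)$ on $[0,1]$, where $c_n>0$, $\sum c_n=1$ and $c_n=O(n^{-3/2})$. Therefore
\begin{equation}\label{eqn: subordination}
\Psi_j=\sum_{n\ge1}c_n\big(P_{2^{j-1}}-P_{(2n+1)2^{j-1}}\big).
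\end{equation}
For a path $\jb=(j_1,\dots,j_m)\in\Z^m$, set $U[\emptyset]f=f$ and $U[\jb]f=|\Psi_{j_m}U[j_1,\dots,j_{m-1}]f|$. By induction,
\begin{equation}\label{eqn: layer energy}
\sum_{\jb\in\Z^m}\|U[\jb]f\|_2^2\le\|f\|_2^2 .
\end{equation}
The non-windowed transform $\Sbar^Lf\in\ell^2$ is the sequence of numbers $\Sbar f(\jb)=\|U[\jb]f\|_1$, indexed by all paths of length at most $L$. The windowed transform $S^L_Jf$ is the family of functions $A_JU[\jb]f$, indexed by those paths of length at most $L$ whose entries are at most $J$.

We will need the wavelet transform on $\Lb^r$, with the correct growth of its norm as $r\to1$. The following estimate is proved in Appendix \ref{app: Lr} by the martingale method for Littlewood--Paley inequalities \citep{stein,martinez}.

\begin{prop}\label{prop: Lr}
There is an absolute constant $C_0$ such that, for $1<r\le2$ and $h\in\Lb^r(\Mc)$,
\[
\|(\Psi_jh)_{j\in\Z}\|_{2,r}\le C_0(r-1)^{-1/2}\|h\|_r .
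\]
\end{prop}

\subsection{Diffusion networks}\label{sec: networks}

A \emph{diffusion network} $\Phi$ of depth $L$ computes vector valued functions $h_0=f,h_1,\dots,h_L$ and an output $\Phi_\Mc(f)$ by
\[
h_l=\sigma_l\Big(\sum_{n\ge0}W_{l,n}P_{t_{l,n}}h_{l-1}\Big),\qquad \Phi_\Mc(f)=\int_\Mc h_L\,dx .
\]
The $W_{l,n}$ are matrices and the $t_{l,n}\ge0$ are diffusion times. Each $\sigma_l$ is a $1$-Lipschitz map between Euclidean spaces with $\sigma_l(0)=0$, applied pointwise. The same parameters define $\Phi_{\Mc'}$ on any other manifold. Layers with learned diffusion times are used by \citet{sharp}, together with gradient features that we do not consider.

Let $\Nc(L,B)$ be the class of such networks with $\sum_n\|W_{l,n}\|\le B$ for every $l$. The widths and the diffusion times are unrestricted. By \eqref{eqn: subordination}, each coefficient of $\Sbar^Lf$ is the output of a network in $\Nc(L,2)$.

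\subsection{Strain and elastic energy}\label{sec: strain}

For a diffeomorphism $\zeta:\Mc\to\Mc'$, we define the local dilatation, the \emph{strain} and the \emph{elastic energy} by
\[
K_\zeta(x)=\max\{\|D\zeta(x)\|,\|D\zeta(x)^{-1}\|\},\qquad \eps_\zeta=K_\zeta^{2d}-1,\qquad \Ec(\zeta)=\int_\Mc\eps_\zeta^2\,dx .
\]
The power $2d$ only matters for large distortions. If $K_\zeta\le\Lambda$, then $\eps_\zeta(x)$ is comparable to the distance from $D\zeta(x)$ to the linear isometries, with constants depending on $d$ and $\Lambda$. In that case $\Ec(\zeta)$ is comparable to the as-rigid-as-possible energy, and $\|\eps_\zeta\|_\infty$ is comparable to the quantity $A(\zeta)$ of \citet{pgwh}. We measure the concentration of the strain by
\[
\omega(\zeta)=\log\big(3+\|\eps_\zeta\|_4/\|\eps_\zeta\|_2\big),
\]
with $\omega(\zeta)=\log3$ if $\zeta$ is an isometry.

\section{Stability to diffeomorphisms}\label{sec: diffeo}

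We first determine the sensitivity of diffusion networks. We then turn to the scattering transform, where the errors of infinitely many coefficients must be summed.

\subsection{Networks of finite width}

The next theorem shows that the class of input signals determines the relevant size of a diffeomorphism, by duality. The proof is in Appendix \ref{app: duality}.

\begin{thm}\label{thm: duality}
Let $\zeta:\Mc\to\Mc'$ be a diffeomorphism with $K_\zeta\le\Lambda$. Let $1\le q\le\infty$, $L\ge1$ and $B\ge2$. Then
\[
c(d,\Lambda)\,\|\eps_\zeta\|_{q'}\ \le\ \sup_{\Phi\in\Nc(L,B)}\ \sup_{\|V_\zeta f\|_q=1}\big|\Phi_\Mc(f)-\Phi_{\Mc'}(V_\zeta f)\big|\ \le\ C(\Mc,\Lambda)\,LB^L\,\|\eps_\zeta\|_{q'} .
\]
The lower bound already holds when $\Phi$ ranges over the first-order coefficients $\|\Psi_jf\|_1$, $j\in\Z$. When $q=2$, the constant in the upper bound does not depend on $\Lambda$.
\end{thm}

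Thus $A(\zeta)$ is the correct size for $\Lb^1$ inputs, which may be close to point masses. For signals of finite energy the correct size is $\Ec(\zeta)^{1/2}$, and for bounded signals it is $\int\eps_\zeta$. If $\zeta$ is isometric outside a set of volume $v$ and has strain of order one on that set, these three sizes are of order $1$, $v^{1/2}$ and $v$.

The theorem also reconciles the two viewpoints of \citet{pgwh}, namely distortion and distance to the isometry group. Suppose that $\Mc\subset\R^n$ is oriented, that $d\geq2$, and that $\zeta\in\Diff(\Mc)$ preserves orientation. \citet{conti}, extending \citet{fjm}, bound the $W^{1,2}$ distance from $\zeta$ to the isometry group by a constant times the $\Lb^2$ distance from $D\zeta$ to the orientation preserving linear isometries. The reverse inequality is immediate. So for $q=2$ and $K_\zeta\le\Lambda$, the sensitivity is also comparable to the distance to the isometry group, taken in $W^{1,2}$.

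\subsection{The scattering transform on two different manifolds}

Define
\[
\Df_L(\zeta)=\sup_{\|V_\zeta f\|_2=1}\big\|\Sbar^Lf-(\Sbar^L)'V_\zeta f\big\|_2 .
\]
The following theorem is our main result. It is proved in Appendix \ref{app: network}.

\begin{thm}\label{thm: main}
For every diffeomorphism $\zeta:\Mc\to\Mc'$ and every $L\ge1$,
\[
\Df_L(\zeta)\le C(\Mc)^L\,\omega(\zeta)^{L/2}\,\Ec(\zeta)^{1/2}.
\]
If $\zeta$ preserves volume, the exponent $L/2$ may be replaced by $(L-1)/2$. If $K_\zeta\le\Lambda$, then also
\[
\Df_L(\zeta)\ge c(d,\Lambda)\,\Ec(\zeta)^{1/2}.
\]
\end{thm}

In particular, $\Df_1(\zeta)^2$ is comparable to $\Ec(\zeta)$ for volume preserving maps with $K_\zeta\le\Lambda$. In general, the upper bound is at most $C(\Mc,L)\|\eps_\zeta\|_4$. It therefore contains a Lipschitz estimate in terms of small $A(\zeta)$, on every manifold, for all of $\Lb^2$, and with all wavelet scales.

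The logarithmic factor is necessary, even for diffeomorphisms of a fixed manifold. We prove this in Appendix \ref{app: sharp}.

\begin{thm}\label{thm: sharp}
On every $\Mc$ there is a sequence $\zeta_n\in\Diff(\Mc)$ with $\sup_n\|K_{\zeta_n}\|_\infty<\infty$, $\Ec(\zeta_n)\to0$ and $\omega(\zeta_n)\to\infty$, such that for every $L\ge1$,
\[
\liminf_{n\to\infty}\frac{\Df_L(\zeta_n)}{\omega(\zeta_n)^{L/2}\,\Ec(\zeta_n)^{1/2}}>0 .
\]
\end{thm}

Each additional layer thus makes the transform more sensitive to concentrated strain. Since $\Df_L$ increases with $L$, the transform of infinite depth satisfies no bound of the form $C\omega^k\Ec^{1/2}$, for any $k$.

\subsection{The windowed transform on a fixed manifold}

\citet[Section 3.1]{pgwh} sought an estimate with two terms: one that measures displacement and disappears at large scales, and one that vanishes for isometries. We obtain such an estimate in which both terms are integrals. The proof is in Appendix \ref{app: network}.

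\begin{thm}\label{thm: windowed}
Let $\zeta\in\Diff(\Mc)$, and set $\alpha(\zeta)^2=\int_\Mc\dist(x,\zeta^{-1}(x))^2\,dx$. For all $J\in\Z$, $L\ge1$ and $f\in\Lb^2(\Mc)$,
\begin{align*}
\|S_J^Lf-S^L_JV_\zeta f\|_{2,2}\le\Big[&C(L+1)^{1/2}\,2^{-(d+2)J/4}e^{-c2^J}\alpha(\zeta)\\
&+C^L(1+2^{-dJ/4})\,\omega(\zeta)^{L/2}\Ec(\zeta)^{1/2}\Big]\|V_\zeta f\|_2 .
\end{align*}
\end{thm}

\section{Stability to changes of topology}\label{sec: topology}

We now allow $\Mc$ and $\Mc'$ to be matched only in part. Section \ref{sec: partial} states the stability theorem. Section \ref{sec: commutator} gives the commutator estimate behind it, which also yields the upper bounds in Theorems \ref{thm: main} and \ref{thm: windowed}.

\subsection{Partial correspondences}\label{sec: partial}

A \emph{partial correspondence} is a diffeomorphism $\zeta$ from an open set $O\subset\Mc$ onto an open subset of $\Mc'$, with $K_\zeta$ bounded. We set $\eps_\zeta=0$ outside $O$. A \emph{cutoff} is a function $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$. We write $\chi'=\chi\circ\zeta^{-1}$, extended by zero to $\Mc'$, and define
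\[
\kappa(\zeta,\chi)=(1+\|\eps_\zeta\|_\infty)\|\nabla\chi\|_2+\|1-\chi\|_2+\|1-\chi'\|_2 .
\]
For bounded strain, $\kappa$ can be made small when $\Mc\setminus O$ has small capacity and $\Mc'\setminus\zeta(O)$ has small volume. For a diffeomorphism $\Mc\to\Mc'$ we take $\chi\equiv1$, and then $\kappa=0$. In this section the exponents are related by
\begin{equation}\label{eqn: exponents}
0<\eta\le\frac1{4d},\qquad \frac1p=\frac12-\eta,\qquad\frac1r=1-\eta=\frac1p+\frac12 .
\end{equation}

\begin{thm}\label{thm: topology}
Let $\zeta$ be a partial correspondence and $\chi$ a cutoff. Suppose that $f\in\Lb^2(\Mc)$ and $f'\in\Lb^2(\Mc')$ satisfy $f=f'\circ\zeta$ on $O$. Then for all $L\ge1$,
\[
\big\|\Sbar^Lf-(\Sbar^L)'f'\big\|_2\le C(\Mc)^L\eta^{-L/2}\big(\|\eps_\zeta\|_p+\kappa(\zeta,\chi)\big)\big(\|f\|_2+\|f'\|_2\big).
\]
\end{thm}

\begin{cor}\label{cor: handles}
Let $d\ge2$, and let $O$ be the complement of $n$ closed geodesic balls of sufficiently small radius $\varrho$. Suppose that $\eps_\zeta=0$, and let $v=\vol(\Mc'\setminus\zeta(O))$. Then for $f$ and $f'$ as above,
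\[
\big\|\Sbar^Lf-(\Sbar^L)'f'\big\|_2\le C(\Mc,n)^L\big(v+\mathrm{cap}(\varrho)\big)^{1/2}\big(\|f\|_2+\|f'\|_2\big),
\]
where $\mathrm{cap}(\varrho)=\varrho^{d-2}$ if $d\ge3$, and $\mathrm{cap}(\varrho)=1/\log(1/\varrho)$ if $d=2$.
\end{cor}

Both statements are proved in Appendix \ref{app: network}. The piece that is glued in may have any curvature, diameter and topology, and it may join distant parts of $\Mc$.

The gradient term in $\kappa$ cannot be dropped. Let $\Mc=\R^2/\Z^2$, and let $\Mc'$ be the flat torus whose lattice is generated by $(1,0)$ and $(1/2,1)$. The open unit square embeds isometrically in both, with full measure. On $\Mc$, the signal $\cos(2\pi x_1)$ is an eigenfunction with eigenvalue $4\pi^2$. On $\Mc'$ its spectrum lies in $[5\pi^2,\infty)$. Hence its first-order coefficients on the two tori decay at different rates as $j\to\infty$.

\subsection{A commutator estimate for the full wavelet transform}\label{sec: commutator}

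Given $\zeta$ and $\chi$, we transfer signals from $\Mc'$ to $\Mc$ by
\[
Tf'=\chi\cdot(f'\circ\zeta).
\]
Note that $T|f'|=|Tf'|$. The following theorem is proved in Appendix \ref{app: commutator}.

\begin{thm}\label{thm: commutator}
For every $f'\in\Lb^2(\Mc')$,
\[
\big\|(T\Psi_j'f'-\Psi_jTf')_{j\in\Z}\big\|_{2,r}\le C(\Mc)\big(\eta^{-1/2}\|\eps_\zeta\|_p+\kappa(\zeta,\chi)\big)\|f'\|_2 .
\]
If $\zeta$ preserves volume, the factor $\eta^{-1/2}$ may be omitted.
\end{thm}

\section{Conclusion}

On signals of finite energy, the sensitivity of globally pooled diffusion networks to a bi-Lipschitz deformation is comparable to the square root of its elastic energy. The same holds for the geometric scattering transform of any finite depth, up to a sharp logarithmic factor, and stability persists under surgeries of small capacity and volume. We have worked with heat wavelets on smooth manifolds, and our constants depend on the reference manifold. Other spectral functions, and estimates that are uniform over triangle meshes, remain to be studied.

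\appendix

\section{The Proof of Proposition \ref{prop: Lr}}\label{app: Lr}

We use the martingale convexity inequality \citep{ricard}: for any conditional expectation $\mathbb{E}$ and $1<r\le2$,
\[
\|X\|_r^2\ge\|\mathbb{E}X\|_r^2+(r-1)\|X-\mathbb{E}X\|_r^2 .
\]
Apply it on $\Mc\times\Mc$ with the measure $k_\tau(x,y)\,dx\,dy$, taking $X=v(y)$ and conditioning on $x$. Then $\mathbb{E}X=P_\tau v(x)$. The conditional expectation of $X-\mathbb{E}X$ given $y$ is $(v-P_{2\tau}v)(y)$. Hence
\[
(r-1)\|v-P_{2\tau}v\|_r^2\le\|v\|_r^2-\|P_\tau v\|_r^2 .
\]
Take $v=P_{2^{j-1}}h$ and $\tau=n2^{j-1}$, and let $m=\lceil\log_2(n+1)\rceil$. Since $\|P_th\|_r$ is non-increasing in $t$,
\[
(r-1)\big\|(P_{2^{j-1}}-P_{(2n+1)2^{j-1}})h\big\|_r^2\le\|P_{2^{j-1}}h\|_r^2-\|P_{2^{j-1+m}}h\|_r^2 .
\]
The sum of the right side over $j\in\Z$ is at most $m\|h\|_r^2$. The result follows from \eqref{eqn: subordination}, with $C_0=\sum_nc_n\lceil\log_2(n+1)\rceil^{1/2}$. \qed

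\section{Comparison of the Two Heat Flows}\label{app: heat}

We use the classical Gaussian bounds for $k_t$ and its derivatives when $t\le1$, and the spectral gap of $\Mc$ when $t\geq1$. For $1\le a\le b\le\infty$, $m\in\{0,1\}$ and $t>0$, they give
\begin{equation}\label{eqn: heat}
\|\Delta^m(P_t-\Pi)\|_{a\to b}+t^{1/2}\|\nabla\Delta^mP_t\|_{a\to b}+t^{1/2}\|\Delta^mP_t\dv\|_{a\to b}\le Ct^{-m-\frac d2(\frac1a-\frac1b)}e^{-ct}.
\end{equation}

Let $\zeta$ be a partial correspondence and $\chi$ a cutoff. On $O$, define
\[
\rho=|\det D\zeta|,\qquad \Gamma=\rho\,(D\zeta^*D\zeta)^{-1},\qquad\beta=\rho-1,\qquad\nu=K_\zeta^d-1 .
\]
Extend $\beta$ and $\nu$ by zero, and write $\eps=\eps_\zeta=2\nu+\nu^2$. For a function $v$ on $\Mc'$, let $\tilde v=v\circ\zeta$. A change of variables gives
\begin{equation}\label{eqn: change}
\int_O\rho\,\tilde v^2\le\|v\|_2^2,\qquad\int_O|\Gamma^{1/2}\nabla\tilde v|^2\le\|\nabla v\|_2^2,\qquad \rho\,\widetilde{\Delta'v}=\dv(\Gamma\nabla\tilde v).
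\end{equation}
Let $z$ be either $\rho$ or an eigenvalue of $\Gamma$. Then $z$ is a product of $d$ factors in $[K_\zeta^{-1},K_\zeta]$, and so
\begin{equation}\label{eqn: pointwise}
|z-1|\le\nu,\qquad|z-1|z^{-1/2}\le\nu,\qquad z^{\pm1/2}\le1+\nu .
\end{equation}
Whenever $p\ge2$ and $1/r=1/p+1/2$, H\"older's inequality now yields
\begin{equation}\label{eqn: holder}
\|\beta\,Tv\|_r\le\|\eps\|_p\|v\|_2,\qquad\|\chi(\Gamma-I)\nabla\tilde v\|_r\le\|\eps\|_p\|\nabla v\|_2 .
\end{equation}

It suffices to prove the linear estimates below for smooth $f'$. Indeed, one may replace $f'$ by $P'_sf'$, let $s\to0$, and use Fatou's lemma. For smooth $f'$, set
\begin{gather*}
u(t)=P_t'f',\qquad y(t)=Tu(t),\qquad b(t)=\beta y(t),\\
F=\chi(\Gamma-I)\nabla\tu,\qquad H=-\dv(\tu\nabla\chi)-\langle\Gamma\nabla\tu,\nabla\chi\rangle .
\end{gather*}
All of these are smooth up to $t=0$. A dot denotes the derivative in $t$.

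\begin{lem}\label{lem: duhamel}
For $t>0$,
\begin{equation}\label{eqn: duhamel}
TP_t'f'-P_tTf'=P_tb(0)-P_tb(t)+R(t)+Z(t),\qquad Z(t)=\int_0^tP_{t-s}H(s)\,ds,
\end{equation}
where, for $1\le r\le2$,
\begin{equation}\label{eqn: R}
\|R(t)\|_r\le C\int_0^1\frac{\xi_r(\theta t)\,d\theta}{\sqrt{\theta(1-\theta)}},\qquad \xi_r(s)=s\|\dot b(s)\|_r+s^{1/2}\|F(s)\|_r .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eqn: change}, $\dot y+\dot b=\chi\dv(\Gamma\nabla\tu)$. Since $\chi\Gamma\nabla\tu=\nabla y+F-\tu\nabla\chi$, this equation reads
\[
\dot y=\Delta y-\dot b+\dv F+H .
\]
Apply Duhamel's formula, and add and subtract $\int_0^tP_t\dot b(s)\,ds$. This gives \eqref{eqn: duhamel} with
\[
R(t)=\int_0^t\big[(P_t-P_{t-s})\dot b(s)+P_{t-s}\dv F(s)\big]\,ds .
\]
By \eqref{eqn: heat},
\[
\|P_t-P_{t-s}\|_{r\to r}\le\min\Big\{2,\,C\log\frac t{t-s}\Big\}\le\frac{Cs}t,\qquad \|P_{t-s}\dv\|_{r\to r}\le C(t-s)^{-1/2}.
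\]
The substitution $s=\theta t$ gives \eqref{eqn: R}.
\end{proof}

For $\xi:(0,\infty)\to[0,\infty)$, define the dilation invariant norm
\[
\|\xi\|_*=\sup_{\theta>0}\Big(\sum_{j\in\Z}\xi(\theta2^j)^2\Big)^{1/2}\ \ge\ \sup_t\xi(t).
\]
Let $\gamma(t)=t\|\dot u(t)\|_2+t^{1/2}\|\nabla u(t)\|_2$. For $m=1,2$, the sums $\sum_j(2^j\lambda)^me^{-2^{j+1}\lambda}$ are bounded uniformly in $\lambda\ge0$. The spectral theorem on $\Mc'$ and \eqref{eqn: holder} therefore give
\begin{equation}\label{eqn: gamma}
\|\gamma\|_*\le C\|f'\|_2,\qquad\xi_r\le\|\eps\|_p\,\gamma\quad\text{ if } p\geq 2,\ \frac1r=\frac1p+\frac12,
\end{equation}
with an absolute constant $C$.

\section{The Proof of Theorem \ref{thm: duality}}\label{app: duality}

In this appendix $\chi\equiv1$, so that $T=V_\zeta^{-1}$ and $Z=0$. We begin with a single diffusion.

\begin{lem}\label{lem: single}
Under the hypotheses of Theorem \ref{thm: duality}, for all $t\ge0$ and $f'\in\Lb^q(\Mc')$,
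\[
\|TP_t'f'-P_tTf'\|_1+\|\beta\,Tf'\|_1\le C(\Mc,\Lambda)\|\eps\|_{q'}\|f'\|_q .
\]
If $q=2$, the constant does not depend on $\Lambda$.
\end{lem}

\begin{proof}
By Lemma \ref{lem: duhamel}, it is enough to bound $\sup_t\|b(t)\|_1$ and $\sup_t\xi_1(t)$. When $q=2$, this is done by \eqref{eqn: holder} and \eqref{eqn: gamma}.

For other $q$, we let constants depend on $\Lambda$, so that the norms on $\Mc$ and $\Mc'$ are equivalent. Since $P_t'$ is a contraction on $\Lb^q(\Mc')$, we have $\|b(t)\|_1\le C\|\eps\|_{q'}\|f'\|_q$. Also, by \eqref{eqn: pointwise},
\begin{equation}\label{eqn: xi1}
\xi_1(t)\le\int_\Mc\eps\,\big(t|\partial_t\tu|+t^{1/2}|\nabla\tu|\big)\,dx .
\end{equation}

\emph{The case $1\le q<2$.} The pullback of $\Delta'$ is uniformly elliptic on $\Mc$. By \citet{saloff}, for $t\le1$,
\[
k_t'(x,x')+t|\partial_tk_t'(x,x')|\le Ct^{-d/2}e^{-c\dist(x,x')^2/t},
\]
with constants depending only on $\Mc$ and $\Lambda$. Caccioppoli's inequality, applied on a boundedly overlapping cover by balls of radius $t^{1/2}$, then gives $t^{1/2}\|\nabla k'_t(\cdot,x')\|_1\le C$. Thus $t\Delta'P_t'$ and $t^{1/2}\nabla P_t'$ are uniformly bounded on $\Lb^1$ for $t\le1$. The same holds for $t\ge1$, by the bound $\|P'_{1/2}\|_{1\to2}\le C$, the spectral theorem, and $\vol(\Mc')\le C$. Interpolation with $\Lb^2$ shows that they are uniformly bounded on $\Lb^q$. Now apply H\"older's inequality to \eqref{eqn: xi1}.

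\emph{The case $2<q\le\infty$.} Let $f=Tf'$, $z(t)=\tu(t)-P_tf$ and $1/s=1/2-1/q$. We claim that
\begin{equation}\label{eqn: z}
t\|\dot z(t)\|_2+t^{1/2}\|\nabla z(t)\|_2\le C\|\eps\|_s\|f\|_q .
\end{equation}
By \eqref{eqn: heat}, $P_t$ is a bounded analytic semigroup on $\Lb^q(\Mc)$, or on $C(\Mc)$ if $q=\infty$, and its gradient bound persists in a sector of complex times. Taking Laplace transforms, we find $\theta_0\in(\pi/2,\pi)$ such that $v_\mu=(\mu-\Delta)^{-1}f$ satisfies
\[
|\mu|\|v_\mu\|_q+|\mu|^{1/2}\|\nabla v_\mu\|_q\le C\|f\|_q,\qquad \mu\neq0,\ |\arg\mu|\le\theta_0 .
\]
The function $z_\mu=T(\mu-\Delta')^{-1}f'-v_\mu$ solves
\[
\mu\rho z_\mu-\dv(\Gamma\nabla z_\mu)=\beta(f-\mu v_\mu)+\dv\big((\Gamma-I)\nabla v_\mu\big).
\]
Pair this equation with $\overline{z_\mu}$. Since $\theta_0<\pi$, we obtain
\[
|\mu|\|z_\mu\|_2^2+\|\nabla z_\mu\|_2^2\le C\|\eps\|_s\|f\|_q\big(\|z_\mu\|_2+|\mu|^{-1/2}\|\nabla z_\mu\|_2\big).
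\]
Hence $|\mu|\|z_\mu\|_2+|\mu|^{1/2}\|\nabla z_\mu\|_2\le C\|\eps\|_s\|f\|_q$. The claim follows from the formula $z(t)=\frac1{2\pi i}\int e^{t\mu}z_\mu\,d\mu$, with the integral taken along the boundary of $\{|\arg\mu|\le\theta_0,\ |\mu|\ge1/t\}$.

Insert $\tu=P_tf+z$ into \eqref{eqn: xi1}. By \eqref{eqn: heat} and \eqref{eqn: z},
\[
\xi_1(t)\le C\big(\|\eps\|_{q'}+\|\eps\|_2\|\eps\|_s\big)\|f\|_q .
\]
Finally, $\eps\le\Lambda^{2d}$ and $q'\le2\le s$, so $\|\eps\|_2\|\eps\|_s\le C\|\eps\|_{q'}^{q'/2+q'/s}=C\|\eps\|_{q'}$.
\end{proof}

\begin{proof}[The Proof of the Upper Bound]
A bounded operator between Banach lattices extends to $\ell^2$-valued functions at the cost of an absolute constant \citep[Theorem 1.f.14]{lt}. So Lemma \ref{lem: single} holds for vector valued signals of any width. Let $h_l$ and $h_l'$ be the layers for the inputs $f$ and $f'=V_\zeta f$. Then $\|h'_l\|_q\le B^l\|f'\|_q$. Since $T$ commutes with $\sigma_l$ and $W_{l,n}$, and $P_t$ is a contraction on $\Lb^1$,
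\[
\|Th_l'-h_l\|_1\le B\|Th'_{l-1}-h_{l-1}\|_1+CB^l\|\eps\|_{q'}\|f'\|_q .
\]
Therefore $\|Th_L'-h_L\|_1\le CLB^L\|\eps\|_{q'}\|f'\|_q$. To finish, write
\[
\Phi_{\Mc'}(f')-\Phi_\Mc(f)=\int_\Mc(Th'_L-h_L)+\int_\Mc\beta\,Th'_L,
\]
and apply Lemma \ref{lem: single} to the last term.
\end{proof}

\begin{proof}[The Proof of the Lower Bound]
Here constants depend only on $d$ and $\Lambda$. Let $\delta$ be the supremum of $\big|\|\Psi_jf\|_1-\|\Psi_j'V_\zeta f\|_1\big|$ over $j\in\Z$ and $\|V_\zeta f\|_q=1$. For a covector $\alpha$ at $x$, set
\[
|\alpha|'=|\alpha\circ D\zeta(x)^{-1}|,\qquad m(x,\alpha)=\rho(x)\,\psi\big((|\alpha|')^2\big)-\psi(|\alpha|^2).
\]

We first bound $m(x)=\sup_{\alpha\ne0}|m(x,\alpha)|$ from below. Since $\max\psi=1/2$, comparing the suprema of the two terms gives $m(x)\ge|\rho(x)-1|/2$. It follows that $|\psi((|\alpha|')^2)-\psi(|\alpha|^2)|\le2m(x)$ for every $\alpha$. Choose $\alpha$ in a principal direction so that $\{|\alpha|,|\alpha|'\}=\{1,K_\zeta(x)\}$. The derivative of $\psi$ is negative on $[1,\infty)$, and so
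\begin{equation}\label{eqn: symbol}
m(x)\ge\tfrac12\big(\psi(1)-\psi(K_\zeta(x)^2)\big)\ge c_1\eps(x).
\end{equation}

Next we test with oscillating signals. Let $a\ge0$ be smooth, and let $\phi$ be real and smooth with $d\phi\ne0$ near the support of $a$. Put $h=2^{j/2}$ and let $j\to-\infty$. For any smooth $a_1$ supported in the support of $a$,
\[
(1-h^2\Delta)(a_1e^{i\phi/h})=(1+|d\phi|^2)a_1e^{i\phi/h}+O(h)\quad\text{in }\Lb^2 .
\]
Thus $\|Q(-h^2\Delta)(ae^{i\phi/h})-Q(|d\phi|^2)ae^{i\phi/h}\|_2\to0$ whenever $Q(\lambda)$ is a polynomial in $(1+\lambda)^{-1}$. By uniform approximation, this also holds for $Q=\psi$. The same argument applies on $\Mc'$. Since $d\phi\ne0$, the functions $|\cos(\phi/h)|$ converge weakly to $2/\pi$ on the support of $a$. Taking $f=a\cos(\phi/h)$, we conclude that
\begin{equation}\label{eqn: test}
\frac2\pi\Big|\int_\Mc a(x)\,m(x,d\phi(x))\,dx\Big|\le C\delta\|a\|_q .
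\end{equation}

By \eqref{eqn: symbol} and continuity, every point of $\{\eps>0\}$ has a neighborhood, a phase $\phi$ without critical points, and a sign such that $\pm m(x,d\phi(x))\ge c_1\eps(x)/2$ on that neighborhood. By Vitali's theorem, almost all of $\{\eps>0\}$ is covered by countably many disjoint open balls, each contained in such a neighborhood. Let $N_+$ and $N_-$ be the unions of the balls of each sign. The local phases define a smooth phase on each of these open sets. Then \eqref{eqn: test} gives $\int a\eps\le C\delta\|a\|_q$ for all non-negative $a\in C_c^\infty(N_\pm)$. By duality, $\|\eps\|_{\Lb^{q'}(N_\pm)}\le C\delta$, and hence $\|\eps\|_{q'}\le2C\delta$.
\end{proof}

\section{The Proof of Theorem \ref{thm: commutator}}\label{app: commutator}

We keep the notation of Appendix \ref{app: heat} and the exponents \eqref{eqn: exponents}, and we assume that $f'$ is smooth with $\|f'\|_2=1$. Write $\kappa=\kappa(\zeta,\chi)$ and $a=d\eta/2\le1/8$. In \eqref{eqn: heat}, passing from $\Lb^1$ to $\Lb^r$ costs a factor $t^{-a}$. Note that $2<p\le4$, and that $\|t^{1/2-a}e^{-ct}\|_*\le C$.

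For a function $Y:(0,\infty)\to\Lb^r(\Mc)$, let $\|Y\|_*$ be the $*$-norm of $t\mapsto\|Y(t)\|_r$, and set
\[
\delta_jY=\sum_{n\ge1}c_n\big(Y(2^{j-1})-Y((2n+1)2^{j-1})\big).
\]
We will use the two estimates
\begin{equation}\label{eqn: two bounds}
\|(\delta_jY)\|_{2,r}\le2\|Y\|_*,\qquad\|(\delta_jY)\|_{2,r}\le C\|t\dot Y\|_* .
\end{equation}
The first is the triangle inequality. The second follows from $\sum c_n\log(2n+1)<\infty$ and
\[
Y((2n+1)s)-Y(s)=\int_1^{2n+1}(t\dot Y)(\theta s)\,\frac{d\theta}\theta .
\]
By \eqref{eqn: subordination}, $T\Psi'_jf'-\Psi_jTf'$ is obtained by applying $\delta_j$ to \eqref{eqn: duhamel}. We treat the four terms in turn.

The term $P_tb(0)$ contributes $\Psi_jb(0)$. Since $r-1\ge\eta$, Proposition \ref{prop: Lr} and \eqref{eqn: holder} give
\[
\|(\Psi_jb(0))\|_{2,r}\le C_0\eta^{-1/2}\|\eps\|_p .
\]
This term vanishes if $\rho\equiv1$. For the term $R$, we have $\|R\|_*\le C\|\xi_r\|_*\le C\|\eps\|_p$, by \eqref{eqn: R}, \eqref{eqn: gamma} and Minkowski's inequality. In view of \eqref{eqn: two bounds}, the next two lemmas complete the proof.

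\begin{lem}\label{lem: paraproduct}
We have $\big\|t\,\partial_t(P_tb(t))\big\|_*\le C(\|\eps\|_p+\kappa)$.
\end{lem}

\begin{proof}
We have $t\,\partial_t(P_tb(t))=tP_t\dot b+t\Delta P_t(\beta y)$. The first summand has norm at most $\xi_r(t)$, and so it is covered by \eqref{eqn: gamma}. For the second, we split $\beta$ at scale $t$. Let
\[
\beta_t=P_t\beta,\qquad X_t=-\int_0^t\nabla P_s\beta\,ds,
\]
so that $\beta=\beta_t+\dv X_t$. In the sense of distributions,
\[
\Delta(\beta y)=\big[\dv(y\nabla\beta_t)+\Delta\dv(yX_t)\big]+\big[\dv(\beta_t\nabla y)-\Delta\langle X_t,\nabla y\rangle\big].
\]
Applying $tP_t$ to the two brackets, we write $t\Delta P_t(\beta y)=I_1(t)+I_2(t)$.

We will twice use the following observation. If a function $w$ satisfies $\|w\|_q\le C\|\beta\|_q$ for $q=p$ and $q=2p$, then
\begin{equation}\label{eqn: weight}
\|(1+\nu)w\|_p\le C\big(\|\nu\|_p+\|\nu\|_{2p}^2\big)\le C\|\eps\|_p .
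\end{equation}

\emph{The term $I_1$.} Let $w_t=t^{1/2}|\nabla P_t\beta|$ and $y^*=\sup_t|y(t)|$. By \eqref{eqn: heat},
\[
\|I_1(t)\|_r\le C\|y^*w_t\|_r+C\int_0^1\|y^*w_{\theta t}\|_r\,\theta^{-1/2}\,d\theta .
\]
Since $r\le2$, Minkowski's inequality gives
\[
\|I_1\|_*\le C\sup_{\theta>0}\|y^*\mathcal{G}_\theta\|_r,\qquad\mathcal{G}_\theta=\Big(\sum_jw_{\theta2^j}^2\Big)^{1/2}.
\]
We recall the Littlewood--Paley inequality $\|\mathcal{G}_\theta\|_q\le C\|\beta\|_q$ for $2\le q\le8$. Indeed, the finite sums $\sum_j\pm(\theta2^j)^{1/2}\nabla P_{\theta2^j}$ are bounded on $\Lb^2(\Mc)$ by the spectral theorem. They have Calder\'on--Zygmund kernels by the Gaussian bounds and the spectral gap. Both statements are uniform in $\theta$ and in the signs. So these sums are uniformly bounded on $\Lb^q$, and Khintchine's inequality applies.

Let $u^*=\sup_t|u(t)|$. The maximal theorem for symmetric diffusion semigroups \citep[Chapter III]{stein} gives $\|u^*\|_2\le C\|f'\|_2$, with an absolute constant. By \eqref{eqn: pointwise}, $y^*\le(1+\nu)\rho^{1/2}\,(u^*\circ\zeta)$ on $O$, and $y^*=0$ elsewhere. Hence, by \eqref{eqn: change} and \eqref{eqn: weight},
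\[
\|y^*\mathcal{G}_\theta\|_r\le\|u^*\|_2\,\|(1+\nu)\mathcal{G}_\theta\|_p\le C\|\eps\|_p .
\]

\emph{The term $I_2$.} Let $\widehat\beta_t=|\beta_t|+t^{-1/2}|X_t|$. By \eqref{eqn: heat}, $\|\widehat\beta_t\|_q\le C\|\beta\|_q$ for all $1\le q\le\infty$. Split $\nabla y=\chi\nabla\tu+\tu\nabla\chi$. We use \eqref{eqn: heat} from $\Lb^r$ to $\Lb^r$ on the first part, and from $\Lb^1$ to $\Lb^r$ on the second. This gives
\[
\|I_2(t)\|_r\le Ct^{1/2}\|\widehat\beta_t\,\chi\nabla\tu\|_r+Ct^{1/2-a}e^{-ct}\|\nu\|_\infty\|\tu\nabla\chi\|_1 .
\]
Since $|\nabla\tu|\le(1+\nu)|\Gamma^{1/2}\nabla\tu|$, the first term is at most $C\|\eps\|_p\gamma(t)$, by \eqref{eqn: change} and \eqref{eqn: weight}. For the second,
\[
\|\nu\|_\infty\|\tu\nabla\chi\|_1\le\|\nu\|_\infty(1+\|\nu\|_\infty)\|\nabla\chi\|_2\|u\|_2\le\kappa .
\]
Therefore $\|I_2\|_*\le C(\|\eps\|_p+\kappa)$.
\end{proof}

\begin{lem}\label{lem: cut}
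We have $\|t\dot Z\|_*\le C\kappa$.
\end{lem}

\begin{proof}
Write $H=\dv H_1+H_0$, where $H_1=-\tu\nabla\chi$ and $H_0=-\langle\Gamma\nabla\tu,\nabla\chi\rangle$. By \eqref{eqn: change} and \eqref{eqn: pointwise},
\begin{equation}\label{eqn: H}
\|H_1\|_1\le\kappa\|u\|_2,\qquad\|H_0\|_1\le\kappa\|\nabla u\|_2 .
\end{equation}
The same bounds hold for $\dot H_1$ and $\dot H_0$, with $\dot u$ in place of $u$.

We first estimate the constant component $\Pi\dot Z=\Pi H$. Since $\int_{\Mc'}\dot u=0$,
\[
\int_\Mc H=-\int_{\Mc'}\langle\nabla u,\nabla\chi'\rangle=\int_{\Mc'}\dot u\,(\chi'-1).
\]
Thus $t\|\Pi\dot Z(t)\|_r\le C\kappa\gamma(t)$.

For the remaining component, split the integral that defines $Z(t)$ at $t/2$, and substitute $s\mapsto t-s$ in the second half. Differentiating, we obtain
\[
(I-\Pi)\dot Z(t)=(P_{t/2}-\Pi)H(t/2)+\int_0^{t/2}\Delta P_{t-s}H(s)\,ds+\int_0^{t/2}(P_s-\Pi)\dot H(t-s)\,ds .
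\]
We have $\|u(s)\|_2\le1$ and $\|\nabla u(s)\|_2\le s^{-1/2}$. By \eqref{eqn: heat} and \eqref{eqn: H}, the first two terms therefore have $\Lb^r$ norm at most $C\kappa t^{-1/2-a}e^{-ct}$. For $0<s\le t/2$, the spectral theorem gives
\[
\|\dot u(t-s)\|_2+s^{1/2}\|\nabla\dot u(t-s)\|_2\le C\|\dot u(t/4)\|_2\le Ct^{-1}\gamma(t/4).
\]
So the third term has $\Lb^r$ norm at most
\[
C\kappa\,t^{-1}\gamma(t/4)\int_0^\infty s^{-1/2-a}e^{-cs}\,ds\le C\kappa\,t^{-1}\gamma(t/4).
\]
Altogether,
\[
t\|\dot Z(t)\|_r\le C\kappa\big(\gamma(t)+\gamma(t/4)+t^{1/2-a}e^{-ct}\big),
\]
and the lemma follows from \eqref{eqn: gamma}.
\end{proof}

\section{The Proofs of Theorems \ref{thm: main}, \ref{thm: windowed} and \ref{thm: topology}, and of Corollary \ref{cor: handles}}\label{app: network}

We first propagate Theorem \ref{thm: commutator} through the network. Let $E=\eta^{-1/2}\|\eps\|_p+\kappa$, where the factor $\eta^{-1/2}$ is omitted if $\zeta$ preserves volume.

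\begin{lem}\label{lem: propagate}
For $f'\in\Lb^2(\Mc')$ and $m,L\ge1$,
\begin{align}
e_m:=\big\|(TU'[\jb]f'-U[\jb]Tf')_{\jb\in\Z^m}\big\|_{2,r}&\le C^m\eta^{-(m-1)/2}E\,\|f'\|_2,\label{eqn: em}\\
\big\|\Sbar^LTf'-(\Sbar^L)'f'\big\|_2&\le C^L\eta^{-(L-1)/2}E\,\|f'\|_2 .\label{eqn: pooled}
\end{align}
\end{lem}

\begin{proof}
Since $T$ commutes with the absolute value, we have the pointwise bound
\[
\big|TU'[\jb,j]f'-U[\jb,j]Tf'\big|\le\big|(T\Psi_j'-\Psi_jT)U'[\jb]f'\big|+\big|\Psi_j\big(TU'[\jb]f'-U[\jb]Tf'\big)\big| .
\]
To the first term we apply Theorem \ref{thm: commutator}, followed by \eqref{eqn: layer energy} on $\Mc'$. To the second we apply Proposition \ref{prop: Lr}. With $e_0=0$, this gives
\[
e_m\le CE\|f'\|_2+C_0\eta^{-1/2}e_{m-1},
\]
and \eqref{eqn: em} follows by induction.

For any $v\in\Lb^2(\Mc')$, \eqref{eqn: holder} shows that
\[
\big|\|v\|_1-\|Tv\|_1\big|=\Big|\int_{\Mc'}(1-\chi')|v|+\int_\Mc\beta\,T|v|\Big|\le(\kappa+\|\eps\|_2)\|v\|_2\le CE\|v\|_2 .
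\]
Take $v=U'[\jb]f'$, and recall that $\|\cdot\|_1\le C\|\cdot\|_r$ on $\Mc$. By \eqref{eqn: layer energy}, the coefficients of order $m$ differ by at most $Ce_m+CE\|f'\|_2$ in $\ell^2$. Summing over $0\le m\le L$ gives \eqref{eqn: pooled}.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm: main}]
Take $\chi\equiv1$ and $f'=V_\zeta f$, so that $Tf'=f$ and $\kappa=0$. Choose $\eta=1/(4d\,\omega(\zeta))$. By H\"older's inequality,
\begin{equation}\label{eqn: optimize}
\|\eps\|_p\le\|\eps\|_2^{1-4\eta}\|\eps\|_4^{4\eta}\le e^{4\eta\omega(\zeta)}\|\eps\|_2\le e\,\Ec(\zeta)^{1/2}.
\end{equation}
Both upper bounds now follow from \eqref{eqn: pooled}. The lower bound is the case $q=2$ of the lower bound in Theorem \ref{thm: duality}, which only uses first-order coefficients.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm: windowed}]
Take $\Mc'=\Mc$, and choose $\chi$, $f'$ and $\eta$ as in the previous proof. For a path $\jb$, let $v=U[\jb]f'$, and write
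\[
A_JU[\jb]f-A_Jv=A_J(U[\jb]f-Tv)+A_J(Tv-v).
\]
By \eqref{eqn: heat}, $\|A_J\|_{1\to2}=\|A_J\|_{2\to\infty}\le C(1+2^{-dJ/4})$. The first term is therefore controlled by \eqref{eqn: em} and \eqref{eqn: optimize}.

We estimate the second term by duality. Let $h=A_Jg$ with $\|g\|_2=1$. A change of variables and \eqref{eqn: holder} give
\[
\Big|\int_\Mc(v-Tv)h\Big|=\Big|\int_\Mc v\,(h-h\circ\zeta^{-1})+\int_\Mc\beta\,(Tv)\,h\Big|\le\big(\alpha(\zeta)\|\nabla h\|_\infty+\|\eps\|_2\|h\|_\infty\big)\|v\|_2 .
\]
By \eqref{eqn: heat}, $\|\nabla h\|_\infty\le C2^{-(d+2)J/4}e^{-c2^J}$. By \eqref{eqn: layer energy}, the sum of $\|v\|_2^2$ over all paths of length at most $L$ is at most $(L+1)\|f'\|_2^2$. The result follows.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm: topology}]
We have $Tf'=\chi f$. In view of \eqref{eqn: pooled}, it remains to compare $f$ with $\chi f$ on $\Mc$. Iterating Proposition \ref{prop: Lr} gives
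\[
\|\Sbar^Lf-\Sbar^L(\chi f)\|_2\le C^L\eta^{-L/2}\|(1-\chi)f\|_r\le C^L\eta^{-L/2}\|1-\chi\|_p\|f\|_2 .
\]
Since $1/2-1/p\le1/(4d)$, the Sobolev inequality on $\Mc$ gives $\|1-\chi\|_p\le C(\|\nabla\chi\|_2+\|1-\chi\|_2)\le C\kappa$.
\end{proof}

\begin{proof}[The Proof of Corollary \ref{cor: handles}]
Let $\chi$ be the product of $n$ smooth radial cutoffs, each of which vanishes within distance $2\varrho$ of the center of one ball. If $d\ge3$, let each cutoff reach one at distance $3\varrho$, with gradient $O(1/\varrho)$. If $d=2$, let it reach one at distance $\varrho^{1/2}$, with gradient $O\big(1/(s\log(1/\varrho))\big)$ at distance $s$. In both cases,
\[
\|\nabla\chi\|_2^2+\|1-\chi\|_2^2\le C(\Mc,n)\,\mathrm{cap}(\varrho),\qquad\|1-\chi'\|_2^2\le v+\|1-\chi\|_2^2 .
\]
Now apply Theorem \ref{thm: topology} with $\eta=1/(4d)$.
\end{proof}

\section{The Proof of Theorem \ref{thm: sharp}}\label{app: sharp}

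We construct a deformation of a small ball that turns a signal of mean zero into one of positive mass. The mass is then detected along every sufficiently increasing path of scales.

Fix $x_0\in\Mc$, and let $\Psi_j(x,y)$ be the kernel of $\Psi_j$. Set
\[
N(h)=\int_\Mc|h(x)|\dist(x,x_0)^{1/2}\,dx,\qquad a_j=\|\Psi_j(\cdot,x_0)\|_1\le2 .
\]

\begin{lem}\label{lem: mass}
There are $a_*>0$ and $j_*\in\Z$ such that $a_j\ge a_*$ for $j\le j_*$. Moreover, for all $j\in\Z$ and $h\in\Lb^1(\Mc)$,
\begin{gather}
\|\Psi_jh\|_1\le2\|h\|_1,\qquad N(\Psi_jh)\le2N(h)+C2^{j/4}\|h\|_1,\label{eqn: moments}\\
\Big|\|\Psi_jh\|_1-a_j\big|{\textstyle\int}h\big|\Big|\le C2^{-j/4}N(h).\label{eqn: mass}
\end{gather}
\end{lem}

\begin{proof}
Let $t=2^j$. As $t\to0$, we have $k_t(x_0,x_0)\sim(4\pi t)^{-d/2}$. So for small $t$,
\[
\|\Psi_j(\cdot,x_0)\|_2^2=k_t(x_0,x_0)-k_{2t}(x_0,x_0)\ge ct^{-d/2}.
\]
On the other hand, $\|\Psi_j(\cdot,x_0)\|_\infty\le Ct^{-d/2}$ by \eqref{eqn: subordination}. Dividing these two estimates gives the lower bound on $a_j$.

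The Gaussian bound implies $\int k_s(x,y)\dist(x,y)^{1/2}\,dx\le Cs^{1/4}$ for all $s>0$. Hence $N(P_sh)\le N(h)+Cs^{1/4}\|h\|_1$. Since $\sum c_nn^{1/4}<\infty$, \eqref{eqn: moments} follows from \eqref{eqn: subordination}.

Finally, \eqref{eqn: subordination} and \eqref{eqn: heat} give
\[
\|\Psi_j(\cdot,y)-\Psi_j(\cdot,x_0)\|_1\le\min\{4,\,Ct^{-1/2}\dist(y,x_0)\}\le Ct^{-1/4}\dist(y,x_0)^{1/2}.
\]
Integrating against $|h(y)|$ proves \eqref{eqn: mass}.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm: sharp}]
Choose coordinates centered at $x_0$ in which the Riemannian volume is Lebesgue measure. They are obtained from any chart by replacing the first coordinate with an integral of the volume density. Fix a diffeomorphism $\zeta_0$ of $\R^d$ that is the identity outside the unit ball and has non-constant Jacobian $\rho_0$. For large $n$, let $\varrho=2^{-n/2}$ and $v=\varrho^d$. Define $\zeta_n(x)=\varrho\,\zeta_0(x/\varrho)$ in the chart, and let $\zeta_n$ be the identity elsewhere.

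The dilatations $K_{\zeta_n}$ are uniformly bounded, and the Jacobian of $\zeta_n$ is $\rho(x)=\rho_0(x/\varrho)$. The strain is supported in a set of volume $O(v)$, and it is at least $|\rho-1|$. Thus $\Ec(\zeta_n)$ and $\|\eps_{\zeta_n}\|_4^4$ are comparable to $v$, and $\omega(\zeta_n)$ is comparable to $n$.

Let $f=\rho-1$ and $f'=V_{\zeta_n}f$. Then
\[
\int f=0,\qquad\int f'=\int(\rho-1)\rho=\int(\rho-1)^2=b_*v,\qquad\|f'\|_2\le Cv^{1/2},
\]
where $b_*>0$ does not depend on $n$. For $h\in\{f,f'\}$, we also have $\|h\|_1\le Cv$ and $N(h)\le Cv2^{-n/4}$.

Put $j_0=-n$. For an integer $g\ge1$, consider the paths $\jb=(j_1,\dots,j_L)$ such that $j_m\ge j_{m-1}+g$ for all $m$, and $j_L\le j_*$. Let $h_m=U[j_1,\dots,j_m]h$. By \eqref{eqn: moments} and induction,
\[
\|h_m\|_1\le C_Lv,\qquad N(h_m)\le C_Lv\,2^{j_m/4},
\]
where $C_L$ depends on neither $g$ nor $n$. Apply \eqref{eqn: mass} in each layer, using that $h_m\ge0$ for $m\ge1$. We find that
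\[
\Big|\Sbar h(\jb)-a_{j_1}\cdots a_{j_L}\big|{\textstyle\int}h\big|\Big|\le C_Lv\,2^{-g/4}.
\]
Fix $g$, depending on $L$ and $\Mc$, so that $C_L2^{-g/4}\le a_*^Lb_*/4$. On each of these paths we then have
\[
|\Sbar f(\jb)-\Sbar f'(\jb)|\ge a_*^Lb_*v/2 .
\]
For large $n$ there are at least $c(\Mc,L)\,n^L$ such paths. Dividing by $\|f'\|_2$, we conclude that
\[
\Df_L(\zeta_n)\ge c(\Mc,L)\,n^{L/2}v^{1/2}.
\]
The right side is comparable to $\omega(\zeta_n)^{L/2}\Ec(\zeta_n)^{1/2}$, which completes the proof.
\end{proof}

\end{document}
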